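\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Depth Suffices for Memorization in Overparameterized Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Autoencoders trained by gradient descent often store their training examples as attractors. Radhakrishnan, Yang, Belkin and Uhler proved this for wide two-layer ReLU networks, assuming that the hidden representations of the examples are orthogonal. We show that depth removes this assumption: \emph{every} finite training set is stored by a sufficiently deep and wide ReLU autoencoder. For $n$ examples in the unit ball with separation $\delta$, the depth needed in the worst case is of order exactly $n/\delta^2$. We then determine when iteration reaches a training example from \emph{almost every input}. This fails for deep ReLU networks. For deep networks with normalized inputs and a smooth centered activation, it holds for almost every training set whose span has dimension below an explicit critical value, and it fails for an open set of training sets above that value. The critical dimension is infinite exactly when the activation has no linear component.
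\end{abstract}

\section{Introduction}

An overparameterized network can fit its training data in many ways, and the training procedure selects one of them. In an autoencoder this selection can be seen by iterating the network. Given $x_1,\dots,x_n\in\R^d$, one trains $f:\R^d\to\R^d$ by gradient descent on
\begin{equation}\label{loss}
\frac12\sum\nolimits_{i=1}^n |f(x_i)-x_i|^2 .
\end{equation}
Zero loss only makes the examples fixed points. Radhakrishnan, Yang, Belkin and Uhler \cite{RYBU} found experimentally that the examples are attractors, that depth strengthens the attraction, and that trajectories from arbitrary inputs tend to end at training examples. They called this \emph{memorization}.

Their theorem on attractors \cite[Theorem 3]{RYBU} concerns a wide ReLU network with one frozen hidden layer and an output layer initialized at zero. If the hidden representations of the examples are orthogonal, the Jacobian at $x_j$ tends to $x_jx_j^T/(1+|x_j|^2)$, which is a contraction. The hypothesis is restrictive: for Gaussian weights it fails at large width as soon as $n\ge2$. The theorem also does not address depth, or inputs far from the data. For Gaussian weights, we prove the following.
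\begin{enumerate}
\item For every training set, the Jacobians of a wide ReLU autoencoder with $L$ hidden layers are within $O(1/L)$ of the same matrices. Hence all examples are attractors beyond an explicit depth, and this depth is optimal in the worst case up to a constant factor (Section~\ref{sec:relu}).
\item With normalized inputs and a centered activation, logarithmic depth suffices (Section~\ref{sec:log}).
\item For the latter networks, an explicit critical dimension $d_*(\phi)$ decides whether almost every input converges to a training example (Section~\ref{sec:crit}). For the centered cosine, this convergence holds for almost every training set, of any size $n\ge2$ and in any dimension $d\ge2$.
\end{enumerate}
These statements hold for networks of finite depth and large finite width, trained with a constant learning rate, whether or not the hidden layers are frozen.

The closest later results are \cite{RBU20}, which proves attraction for a single training example, and \cite{JP}, which studies sigmoid networks in the kernel regime. The latter treats one example at large depth and several examples of large norm in two-layer networks, and notes that its large-depth argument does not extend to several examples. Fixed points of untrained autoencoders are studied in \cite{BSSSS}. We know of no earlier proof that a trained autoencoder retrieves one of several general examples from almost every input.

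We use several ideas from elsewhere. The constant, singular and nearest neighbor limits of deep kernels were identified for classification in \cite{RBU23}; see also \cite{LT}. Coulomb-type potentials were used to design memories without spurious minima in \cite{BCDZ,DZ}. Almost everywhere convergence of gradient iterations on the sphere is known for orthogonal directions \cite{BRV}. Our contribution is to show when training produces such a potential for non-orthogonal data, and to carry the conclusion over to finite networks, which need not be gradient iterations.

\section{Preliminaries: Wide Autoencoders as Dynamical Systems}

We consider networks with $L\ge1$ hidden layers of width $k$:
\[
h_0(x)=\xi(x),\qquad h_l(x)=k^{-1/2}\phi(W_lh_{l-1}(x)),\qquad f(x)=Bh_L(x).
\]
The entries of $W_1,\dots,W_L$ are initialized as independent standard Gaussians, and $B$ is initialized at zero. Let $Z$ denote a standard Gaussian variable. We study two architectures.

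\medskip\noindent\textbf{ReLU autoencoders.} Here $\xi(x)=(x,1)$ and $\phi(z)=\sqrt2\max(z,0)$. The examples are distinct. The constant coordinate supplies a bias, so $L=1$ is the network of \cite[Theorem 3]{RYBU} up to scaling.

\medskip\noindent\textbf{Normalized autoencoders.} Here $\xi(x)=(x/|x|,1)/\sqrt2$. The activation $\phi$ is real analytic and not affine, $\phi'$ and $\phi''$ are bounded, $\E\phi(Z)=0$ and $\E\phi(Z)^2=1$. The examples are nonzero and have distinct directions.

\medskip
The \emph{dual activation} \cite{DFS} is $\kappa(s)=\E\phi(Z)\phi(Z')$, where $Z,Z'$ are standard Gaussians with correlation $s$. Hermite expansion gives $\kappa(s)=\sum_jp_js^j$ with $p_j\ge0$ and $\sum_jp_j=1$. Superscripts on maps denote iteration. Put $v(x)=\xi(x)/|\xi(x)|$ and
\[
K_L(x,y)=|\xi(x)||\xi(y)|\,\kappa^L(v(x)\cdot v(y)).
\]
The matrix $K=(K_L(x_i,x_j))$ is positive definite. Indeed, $\kappa^L$ has infinitely many positive Taylor coefficients, and the entrywise powers of $(v(x_i)\cdot v(x_j))$ are positive semidefinite and tend to the identity. With $X=[x_1,\dots,x_n]$, let
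\[
f_L(x)=XK^{-1}\big(K_L(x_i,x)\big)_{i=1}^n .
\]
We run gradient descent on \eqref{loss} with any fixed learning rate $0<\gamma<1/\|K\|$, updating either all weights or only $B$. \emph{With high probability} (w.h.p.) means with probability tending to $1$ as $k\to\infty$, with the data and $L$ fixed.

\begin{lemma}\label{lem:wide}
W.h.p.\ gradient descent converges to a network $\hat f$ that satisfies $\hat f(x_i)=x_i$ for all $i$ and takes values in the span of the examples. Moreover, $\hat f\to f_L$ locally uniformly in probability. For normalized autoencoders the convergence holds in $C^1$ on the unit sphere. For both architectures and every $\epsilon>0$, w.h.p.\ the map $x\mapsto \hat f(x)-Df_L(x_j)x$ is $\epsilon$-Lipschitz near $x_j$ for each $j$.
\end{lemma}

This is a lazy training argument in the manner of \cite{JGH,DZPS}, and the span property appears in \cite{RBU20}. Since we need control of input derivatives, Supplementary Material~\ref{app:wide} gives a proof.

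A fixed point is an \emph{attractor} if nearby trajectories stay near it and converge to it. It is \emph{unstable} if some neighborhood is left by trajectories starting arbitrarily close. Lemma~\ref{lem:wide} and the usual linearization criteria show that w.h.p.\ $x_j$ is an attractor of $\hat f$ if $\|Df_L(x_j)\|<1$, and is unstable if $Df_L(x_j)$ has an eigenvalue of modulus greater than $1$.

\section{Memorization in Deep ReLU Autoencoders}\label{sec:relu}

\subsection{Depth Replaces Orthogonality}

The relevant measure of crowding in the data is
\[
\mathcal E=\max_j\sum\nolimits_{i\ne j}|v(x_i)-v(x_j)|^{-2}.
\]

\begin{theorem}\label{thm:relu}
There is an absolute constant $C$ such that, for every training set in every dimension and every $L\ge C\mathcal E$, the ReLU autoencoder satisfies
\[
\Big\|Df_L(x_j)-\frac{x_jx_j^T}{1+|x_j|^2}\Big\|\le\frac{C\mathcal E}{L}\qquad(1\le j\le n).
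\]
Consequently, if $L>C(1+\max_i|x_i|^2)\,\mathcal E$, then w.h.p.\ all training examples are attractors of $\hat f$.
\end{theorem}

See Supplementary Material~\ref{app:relu} for the proof. Depth does not make the representations orthogonal. They become nearly parallel, and the proof works with what remains after their common component is separated off.

\subsection{The Required Depth is Sharp}

For $x,y$ in the unit ball,
\begin{equation}\label{bilip}
|x-y|/3\le|v(x)-v(y)|\le|x-y| .
\end{equation}
The upper bound follows from $\|Dv\|\le1/|\xi|$. The lower bound follows by recovering $x$ from $v(x)$ through division by the last coordinate, which is at least $1/\sqrt2$. Thus $\mathcal E\le9n/\delta^2$ for examples in the unit ball at mutual distances at least $\delta$, and depth $O(n/\delta^2)$ suffices. No smaller order does.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\delta_0>0$ with the following property. Let $n\ge4$, $d\ge\log_2n$, $0<\delta\le\delta_0$ and $1\le L\le cn/\delta^2$. Then there is a $\delta$-separated set of at most $n$ points in the unit ball of $\R^d$ for which, w.h.p., some training example is an unstable fixed point of the trained ReLU autoencoder.
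\end{theorem}

The construction is in Supplementary Material~\ref{app:lower}. Taking $L=1$ shows that orthogonality cannot simply be deleted from \cite[Theorem 3]{RYBU}.

\subsection{Local Contraction Does Not Imply Recovery}

Although every example is eventually an attractor, a typical input does not reach one.

\begin{proposition}\label{prop:spurious}
Let $\bar y=\frac1n\sum_ix_i/\sqrt{1+|x_i|^2}$, and suppose that $x_*=\bar y/\sqrt{1-|\bar y|^2}$ is not a training example. For almost every $x$ and every $L\ge L_0(x)$, w.h.p.\ the trajectory of $x$ under the trained ReLU autoencoder does not converge to a training example.
\end{proposition}

The trajectory is trapped near $x_*$ (Supplementary Material~\ref{app:relu}). This is the counterpart of the majority vote limit in \cite{RBU23}, and it leads us to the second architecture.

\section{Memorization from Almost Every Input}

We now consider normalized autoencoders. Write $x_i=a_iu_i$ with $a_i=|x_i|$, and put
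\[
\lambda=p_1=(\E\phi'(Z))^2\in[0,1),\qquad m=\kappa'(1)=\E\phi'(Z)^2\ge2-\lambda .
\]
Centering gives $p_0=0$. For unit vectors $u$,
\begin{equation}\label{fL}
f_L(u)=\sum\nolimits_i\alpha_i\,g_L(u\cdot u_i),\qquad g_L(\rho)=\kappa^L\Big(\frac{1+\rho}2\Big),
\end{equation}
where the $\alpha_i$ are the columns of $XK^{-1}$. Let $\Pi_u$ denote the orthogonal projection onto $u^\perp$.

\subsection{Logarithmic Depth Suffices for Contraction}\label{sec:log}

\begin{theorem}\label{thm:log}
Let $\delta=\min_{i\ne j}|u_i-u_j|$ and
\[
\epsilon_L=\frac{64\,n}{\delta^4}\cdot\frac{\max_ia_i}{\min_ia_i}\cdot(2-\lambda)^{-L}.
\]
If $\epsilon_L<1$, then $\|Df_L(x_j)\|\le\epsilon_L$ for all $j$, and w.h.p.\ all training examples are attractors of $\hat f$.
\end{theorem}

\begin{proof}
Let $q=1/(2-\lambda)$ and $0\le s<1$. From $\kappa(s)\le\lambda s+(1-\lambda)s^2$ we get
\[
\frac{\kappa(s)}{1-\kappa(s)}\le\frac{s}{1-s}\cdot\frac{\lambda+(1-\lambda)s}{1+(1-\lambda)s}\le\frac{qs}{1-s}.
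\]
Hence $\kappa^L(s)\le q^L/(1-s)$, and convexity on $[s,(1+s)/2]$ gives $(\kappa^L)'(s)\le4q^L/(1-s)^2$. For $i\ne j$ it follows that $g_L(u_i\cdot u_j)\le4q^L/\delta^2$ and $g_L'(u_i\cdot u_j)\le32q^L/\delta^4$. The matrix $K$ has unit diagonal and off-diagonal row sums at most $1/4$, so $|\alpha_i|\le2\max_la_l$. The bound now follows from
$Df_L(x_j)=a_j^{-1}\sum_{i\ne j}g_L'(u_i\cdot u_j)\,\alpha_i(\Pi_{u_j}u_i)^T$.
\end{proof}

The proof also shows that $K\to I$, and hence $\alpha_i\to x_i$, as $L\to\infty$.

\subsection{Recovery Depends on the Activation}\label{sec:crit}

\begin{definition}[Critical dimension]
With $e(s)=s\kappa'(s)/\kappa(s)\ge1$, let
\[
d_*(\phi)=1+\inf_{0<\rho<1}\ \frac{1-\rho}{\rho}\prod_{l=0}^\infty e\Big(\kappa^l\Big(\frac{1+\rho}{2}\Big)\Big)\ \in[1,\infty].
\]
\end{definition}

\begin{theorem}\label{thm:global}
Let $n,d\ge2$ and $r=\min(n,d)$.
\begin{enumerate}
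\item[(a)] Suppose $r<d_*(\phi)$. For Lebesgue almost every training set in $(\R^d)^n$ there is $L_0$ such that, for each $L\ge L_0$, the following holds w.h.p.: for Lebesgue almost every $x\in\R^d$, the sequence $\hat f^{\,t}(x)$ converges to a training example.
\item[(b)] Suppose $r>d_*(\phi)$. For every training set in a nonempty open subset of $(\R^d)^n$ and every sufficiently large $L$, w.h.p.\ there is a nonempty open set of inputs whose trajectories do not converge to any training example.
\end{enumerate}
\end{theorem}

In (a) the exceptional set has measure exactly zero for the finite trained network. In particular, there are no spurious attracting fixed points or cycles. The next result locates the threshold.

\begin{proposition}\label{prop:dstar}
If $\lambda=0$, then $d_*=\infty$. If $\lambda>0$, then $d_*\le1+2\log(1/\lambda)/\log m$. Moreover, $d_*\to\infty$ as $\lambda\to0$ along any family of activations with $\E\phi'(Z)^2+\E\phi''(Z)^2$ bounded.
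\end{proposition}

For example, $\phi(z)\propto\cos z-e^{-1/2}$ has $\lambda=0$, so (a) applies for all $n,d\ge2$. For given $n$ and $d$, it still applies after a small linear term is added. By contrast, $\lambda\ge1/2$ forces $d_*<5$, because $m\ge2-\lambda$.

The proofs are in Supplementary Material~\ref{app:kernel} and~\ref{app:global}. The mechanism is as follows. When $\lambda>0$, the direction of the output approaches that of $\sum_ia_iG(u\cdot u_i)u_i$, where $G=\lim_L\lambda^{-L}g_L$. This vector is the gradient of a convex potential, which increases along trajectories. Below the critical dimension the potential is subharmonic on the unit sphere of the span of the data, away from the examples. Every spurious fixed point then has an expanding direction. When $\lambda=0$, the role of the potential is played by $\max_iu\cdot u_i$.

\section{Conclusions and Future Work}

Depth lets a wide autoencoder store any finite training set as attractors. Whether these attractors capture almost every input is a separate question, and for normalized networks it is decided by one number attached to the activation.

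Our results have limits. The weights are Gaussian, and the hidden layers move very little even when they are trained. We give no explicit width, and no explicit depth in Theorem~\ref{thm:global}. The case $r=d_*$ is left open. It would be interesting to know whether feature learning can remove the spurious limits in Proposition~\ref{prop:spurious} and Theorem~\ref{thm:global}(b).

\appendix

\section{Gradient Descent at Large Width}\label{app:wide}

We prove Lemma~\ref{lem:wide}. Constants here may depend on everything except $k$ and the training time. Inputs range over a fixed compact subset of the domain containing neighborhoods of the examples.

\medskip\noindent\textbf{Basic bounds.} W.h.p.\ the initial weights satisfy $\|W_l^0\|\le3\sqrt k$. Write $z_l=W_lh_{l-1}$. For weights with $\|W_l\|\le4\sqrt k$, induction over the layers shows that $h_l$ is bounded and Lipschitz in $x$, uniformly in $k$. If two such sets of weights differ by at most $\omega$ in operator norm, the same induction gives
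\begin{equation}\label{pert}
|\Delta z_l|\le C\omega,\qquad|\Delta h_l|\le C\omega/\sqrt k .
\end{equation}
Let $H=[h_L(x_1),\dots,h_L(x_n)]$ and $R=BH-X$. By the chain rule, the gradient of the loss in $W_l$ has norm at most $C\|B\|\|R\|/\sqrt k$. For ReLU, any convention $\phi'(0)\in[0,\sqrt2]$ is allowed.

\medskip\noindent\textbf{Initialization.} Define maps into Hilbert spaces by $\Psi_0=\xi$ and $\Psi_l=\phi(\zeta_l\Psi_{l-1})\in L^2$, where $\zeta_l$ is a linear isometry into a space of centered Gaussian variables. Then $\langle\Psi_L(x),\Psi_L(y)\rangle=K_L(x,y)$. By dominated convergence, the directional derivatives are $\partial\Psi_l=\phi'(\zeta_l\Psi_{l-1})\,\zeta_l\partial\Psi_{l-1}$.

For finitely many inputs and directions, the Gram matrix of the vectors $h_l^0(x),\partial h^0_l(x)$ converges in probability to that of $\Psi_l(x),\partial\Psi_l(x)$. Indeed, given the earlier layers, each entry is an average of $k$ independent terms of bounded variance. Its mean is a continuous function of the previous Gram matrix; for ReLU this uses that the preactivations have nonzero limiting variance.

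Hence $H_0^TH_0\to K$, and the map $\tilde f=XK^{-1}H_0^Th_L^0$ and its Jacobian converge pointwise in probability to $f_L$ and $Df_L$. The Lipschitz bound makes the convergence of values locally uniform. In the normalized case, conditioning on earlier layers and applying Jensen's inequality bounds every moment of $|h_l^0|$, $|\partial h_l^0|$ and $|\partial^2h_l^0|$, uniformly in $k$ and on the sphere. So $\tilde f$ is bounded in probability in the Sobolev space $W^{2,q}$ of the sphere. For $q>d$ this space embeds compactly in $C^1$, which gives convergence in $C^1$.

\medskip\noindent\textbf{Training.} The updates satisfy
\[
B_{t+1}=B_t-\gamma R_tH_t^T,\qquad R_{t+1}=R_t(I-\gamma H_t^TH_t)+B_{t+1}(H_{t+1}-H_t).
\]
The columns of $B_t$ and $R_t$ therefore stay in the span of the examples. Let $\sigma=1-\gamma\lambda_{\min}(K)/2$. Suppose that $\|R_s\|\le\sigma^s\|X\|$ and $\|W_l^s-W_l^0\|\le1$ for $s\le t$. Then $\|B_s\|\le C$ for $s\le t+1$. Step $s\le t$ moves the hidden weights by at most $C\|R_s\|/\sqrt k$, and these moves sum to $O(k^{-1/2})$. By \eqref{pert}, $\|H_t-H_0\|\le C/k$ and $\|H_{t+1}-H_t\|\le C\|R_t\|/k$. Thus $\|R_{t+1}\|\le\sigma\|R_t\|$ once $k$ is large and $H_0^TH_0$ is close to $K$. This closes the induction.

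The weights therefore converge to an interpolating network, with $\|W_l^\infty-W_l^0\|=O(k^{-1/2})$ and $B_\infty=MH_0^T+O(1/k)$, where $M=-\gamma\sum_tR_t$ is bounded. Interpolation gives $MK=X+o(1)$. Hence $B_\infty=XK^{-1}H_0^T+o(1)$, and $\hat f-\tilde f\to0$ locally uniformly.

\medskip\noindent\textbf{Derivatives.} We have $Dh_l=k^{-1/2}\operatorname{diag}(\phi'(z_l))W_lDh_{l-1}$. In the normalized case, \eqref{pert} shows that training changes the diagonal factor by $O(k^{-1/2})$, uniformly in $x$. This proves convergence in $C^1$, and the Lipschitz statement follows.

For ReLU, let $N_l$ be the set of neurons whose initial preactivation at $x_j$ has absolute value at most $k^{-1/4}$. By \eqref{pert}, all other neurons keep their signs after training, throughout a small ball around $x_j$. Almost everywhere in this ball, $\Delta_l=\|Dh_l^\infty(x)-Dh_l^0(x_j)\|$ satisfies
\[
\Delta_l\le C\Delta_{l-1}+C/k+Ck^{-1/2}\|1_{N_l}W_l^0Dh_{l-1}^0(x_j)\|_F .
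\]
Given the earlier layers, a neuron lies in $N_l$ with probability $O(k^{-1/4})$. By Cauchy--Schwarz, the square of the last term has conditional expectation $O(k^{-1/8})$. Thus $D\hat f-Df_L(x_j)$ is $o(1)$ almost everywhere in the ball. Since $\hat f$ is continuous and piecewise affine, the lemma follows.\qed

\section{Contraction in Deep ReLU Autoencoders}\label{app:relu}

In this section and the next, $c$ and $C$ denote positive absolute constants.

\medskip\noindent\textbf{The kernel.} For ReLU, $\kappa(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$ \cite{CS}, so $\kappa'(\cos\theta)=1-\theta/\pi$. It is known that $1-\kappa^L$ is of order $L^{-2}$ \cite{HDR}. We need a uniform version that includes derivatives.

One layer maps a squared distance $z$ between unit vectors to $P(z)=2-2\kappa(1-z/2)$, and $0<P(z)<z$ on $(0,4]$. It maps a reciprocal distance $y\ge1/2$ to $U(y)=P(y^{-2})^{-1/2}>y$. As $y\to\infty$,
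\[
P'(y^{-2})=1-\frac1{\pi y}+O(y^{-3}),\qquad y^2P(y^{-2})=1-\frac2{3\pi y}+O(y^{-3}).
\]
Therefore
\[
U(y)=y+\frac1{3\pi}+O(1/y),\qquad U'(y)=\frac{P'(y^{-2})}{(y^2P(y^{-2}))^{3/2}}=1+O(y^{-2}).
\]
By continuity $c\le U(y)-y\le C$, so $y+cL\le U^L(y)\le y+CL$. Since $\sum_lU^l(y)^{-2}\le C$, the chain rule gives $0\le(U^L)'\le C$ on $[1/2,\infty)$. Since $U'>0$ on $[1,\infty)$, it also gives $(U^L)'\ge c$ there.

Put $\tau=2U^L(1/2)^2-1\ge0$ and $b_L(t)=1-U^L(1/2)^2/U^L(1/t)^2$, with $b_L(0)=1$. Then $\kappa^L(1-t^2/2)=(\tau+b_L(t))/(\tau+1)$ and $b_L(2)=0$. Moreover,
\[
-b_L'(t)=\frac{2\,U^L(1/2)^2\,(U^L)'(1/t)}{t^2\,U^L(1/t)^3}.
\]
Consequently, for $0<t\le2$,
\begin{equation}\label{b}
0\le-b_L'(t)\le\frac C{Lt^2},\qquad0\le b_L(t)\le\frac C{Lt},\qquad -b_L'(t)\ge\frac c{Lt^2}\ \text{ if }\ \frac1L\le t\le1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Let $v_i=v(x_i)$, $t_{ij}=|v_i-v_j|$ and $y_i=x_i/|\xi(x_i)|$. Then
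\begin{equation}\label{sys}
f_L(x)=|\xi(x)|\sum_i\beta_i\big(\tau+b_L(|v(x)-v_i|)\big),\qquad(I+\tau\mathbf1\mathbf1^T+E)\beta=y,
\end{equation}
where $\beta_i\in\R^d$, $E_{ii}=0$, and $E_{ij}=b_L(t_{ij})$ for $i\ne j$. Write $\|\cdot\|_\infty$ for the largest absolute row sum. By \eqref{b}, $\|E\|_\infty\le C\mathcal E/L$, which is at most $1/4$ if the constant in the theorem is large. Also
\[
\|(I+\tau\mathbf1\mathbf1^T)^{-1}\|_\infty=\Big\|I-\frac{\tau}{1+n\tau}\mathbf1\mathbf1^T\Big\|_\infty\le2 .
\]
Since $|y_i|<1$, we obtain $\max_i|\beta_i|\le2(1+\max_i|\beta_i|/4)$, so $|\beta_i|\le4$.

The gradient of $|\xi|$ at $x_j$ is $y_j$, and $b_L(|v(x)-v_j|)$ has zero gradient there. Thus
\begin{equation}\label{jac}
Df_L(x_j)=y_jy_j^T+\sum_{i\ne j}\beta_iq_{ij}^T,\qquad q_{ij}=|b_L'(t_{ij})|\,|\xi(x_j)|\,Dv(x_j)^T\frac{v_i-v_j}{t_{ij}} .
\end{equation}
As $|\xi|\|Dv\|\le1$, we have $|q_{ij}|\le C/(Lt_{ij}^2)$, which proves the estimate. The last assertion follows from $\|y_jy_j^T\|=1-1/(1+|x_j|^2)$ and Lemma~\ref{lem:wide}.
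\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spurious}]
As $L\to\infty$, we have $\tau\to\infty$ and $E\to0$, while the $\beta_i$ stay bounded. Summing the equations in \eqref{sys} gives $\tau\sum_i\beta_i\to\bar y$. Hence $f_L(x)\to f_\infty(x)=|\xi(x)|\bar y$ locally uniformly away from the examples.

The map $f_\infty$ is a contraction with fixed point $x_*$. Choose a closed ball around $x_*$ containing no example; $f_\infty$ maps it into its interior. If $\bar y\ne0$, each $f_\infty^t(x)$ with $t\ge1$ is an injective function of $|x|$. If $\bar y=0$, it equals $x_*$. So for almost every $x$, the $f_\infty$-trajectory avoids the examples and enters the interior of the ball in finitely many steps. This entry and the invariance of the ball persist for $f_L$ at large $L$, and then w.h.p.\ for $\hat f$.
\end{proof}

\section{Unstable Training Examples at Smaller Depth}\label{app:lower}

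We prove Theorem~\ref{thm:lower}. We will choose a large absolute constant $N$, then a small absolute constant $\delta_1$, and finally $\delta_0\le\delta_1$. Assume $L\le n/(8N\delta^2)$.

\medskip\noindent\textbf{Case 1: $L\ge1/(N\delta_1^2)$.} Let $\eta=\max(\delta,(NL)^{-1/2})\le\delta_1$ and $\nu=\lceil NL\eta^2\rceil$. Then
\[
N\le\frac{\nu}{L\eta^2}\le2N,\qquad2\nu+2\le4\nu\le n,\qquad L\eta\ge\frac1{N\delta_1}\ge2 .
\]
Put $x_0=e_1/2$. By volume comparison, the ball of radius $2\eta$ around $x_0+4\eta e_1$ contains $2^d\ge\nu$ points that are $\eta$-separated. Choose $x_1,\dots,x_\nu$ among them, and train on $\pm x_0,\dots,\pm x_\nu$.

By symmetry, the coefficients of opposite examples in \eqref{sys} are opposite. Their sum vanishes, so $\beta=y-E\beta$. By \eqref{bilip} and \eqref{b}, $\|E\|_\infty\le CN\eta$. Hence $|\beta_i-y_0|\le CN\eta$ for $1\le i\le\nu$, where $y_0=e_1/\sqrt5$.

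For these $i$ we have $2\eta/3\le t_{i0}\le6\eta$ and $v_i-v_0=Dv(x_0)(x_i-x_0)+O(\eta^2)$. Also $Dv(x_0)^TDv(x_0)e_1=\frac{16}{25}e_1$ and $e_1\cdot(x_i-x_0)\ge2\eta$. So \eqref{b} gives
\[
e_1\cdot q_{i0}\ge\frac c{L\eta^2},\qquad|q_{i0}|\le\frac C{L\eta^2}.
\]
The reflected examples contribute at most $C\nu/L\le CN\eta^2$ to \eqref{jac}. Therefore
\[
Df_L(x_0)=M+\Delta,\qquad M=y_0\Big(y_0+\sum_{i=1}^\nu q_{i0}\Big)^T,\qquad\|\Delta\|\le CN^2\eta .
\]
The rank one matrix $M$ has an eigenvalue $\mu\ge cN$, and $\|M\|\le C\mu$. Fix $N$ so that $\mu\ge4$. On the circle $|\zeta-\mu|=\mu/2$, the resolvent $(\zeta-M)^{-1}=\zeta^{-1}(I+M/(\zeta-\mu))$ has norm at most $C$. For small $\delta_1$, no eigenvalue of $M+s\Delta$ meets this circle for $0\le s\le1$. Hence $Df_L(x_0)$ has an eigenvalue of modulus at least $2$.

\medskip\noindent\textbf{Case 2: $L<1/(N\delta_1^2)$.} Train on $0$ and $\pm(\tan\theta)e_1$. By symmetry the coefficient of $0$ vanishes, and
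\[
f_L(x)=a\,\frac{K_L(x,a)-K_L(x,-a)}{K_L(a,a)-K_L(a,-a)},\qquad a=(\tan\theta)e_1 .
\]
Thus $e_1$ is an eigenvector of $Df_L(0)$ with eigenvalue
\[
\frac{2\sin^2\theta\;(\kappa^L)'(\cos\theta)}{1-\kappa^L(\cos2\theta)}=1+\frac{L\theta}{3\pi}+O_L(\theta^2).
\]
Here we used $(\kappa^L)'(\cos\theta)=1-L\theta/\pi+O_L(\theta^2)$, which on integration shows that the denominator is $2\sin^2\theta\,(1-4L\theta/(3\pi)+O_L(\theta^2))$. For each of the finitely many $L$ in this case, fix $\theta_L\in(0,\pi/4)$ making the eigenvalue exceed $1$. Taking $\delta_0\le\min_L\tan\theta_L$ completes the proof.\qed

\section{The Normalized Kernel at Large Depth}\label{app:kernel}

From now on constants may depend on the activation and the data, but not on $L$. The functions $g_L$ are nonnegative, increasing and convex on $[-1,1]$. The chain rule gives
\begin{equation}\label{logder}
(\log g_L)'(\rho)=\frac1{1+\rho}\prod_{l<L}e(s_l),\qquad s_l=\kappa^l\Big(\frac{1+\rho}2\Big).
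\end{equation}
Let $p$ be the order of vanishing of $\kappa$ at $0$. Then $e(s)\ge p$ and $e(s)=p+O(s)$.

\medskip\noindent\textbf{The case $\lambda=0$.} Here $p\ge2$ and $s_l\le s_0^{2^l}$. Hence
\begin{equation}\label{chi}
p^{-L}(\log g_L)'\to\chi\quad\text{locally uniformly on }(-1,1),
\end{equation}
for a positive continuous function $\chi$. Moreover, for fixed $-1\le\rho<\rho'\le1$,
\begin{equation}\label{gap}
g_L(\rho)+g_L'(\rho)\le C\exp(-c\,2^L)\,g_L(\rho').
\end{equation}
Indeed, convexity bounds the left side by $Cg_L((\rho+\rho')/2)$, and $(\log g_L)'\ge2^{L-1}$.

\medskip\noindent\textbf{The case $\lambda>0$.} Here $p=1$. We use Koenigs' theorem \cite[\S8]{Mil}: if $\kappa$ is a holomorphic self-map of the unit disc with $\kappa(0)=0$ and $\kappa'(0)=\lambda\in(0,1)$, then $\lambda^{-L}\kappa^L$ converges locally uniformly to a holomorphic $Q$ with $Q\circ\kappa=\lambda Q$ and $Q'(0)=1$. In our case $Q$ has nonnegative Taylor coefficients.

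Let $G(\rho)=Q((1+\rho)/2)$. Then $\lambda^{-L}g_L\to G$ with all derivatives, locally uniformly on $[-1,1)$. We have $G(-1)=0$ and $G'\ge1/2$. By \eqref{logder},
\begin{equation}\label{dstar}
d_*-1=\inf_{0<\rho<1}\frac{(1-\rho^2)G'(\rho)}{\rho\,G(\rho)}<\infty .
\end{equation}
Integrating the resulting lower bound on $G'/G$ gives
\begin{equation}\label{growth}
G(\rho)\ge G(0)(1-\rho^2)^{-(d_*-1)/2}\qquad(0\le\rho<1).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:dstar}]
If $\lambda=0$, every factor $e(s_l)$ is at least $2$, so $d_*=\infty$.

Let $\lambda>0$, and define $\sigma_L$ by $\kappa^L(\sigma_L)=1/2$. Then $\sigma_L\uparrow1$ and $(1-\sigma_{L-1})/(1-\sigma_L)\to m$. By \eqref{growth},
\[
\lambda^{-L}Q(1/2)=Q(\sigma_L)\ge c(1-\sigma_L)^{-(d_*-1)/2}.
\]
Taking $L$-th roots gives $1/\lambda\ge m^{(d_*-1)/2}$, which is the upper bound.

For the last assertion, let $M$ bound $\sum_jj^2p_j=\E\phi'(Z)^2+\E\phi''(Z)^2$, and put $\psi(y)=-\log\kappa(\exp(-y))$. Consider the probability weights proportional to $p_j\exp(-jy)$. Their mean is $\psi'(y)=e(\exp(-y))$ and their variance is $-\psi''(y)$. For $y\ge0$ their second moment is at most $M$. So $1\le\psi'\le M$ and $0\le-\psi''\le M$, whence
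\[
\psi(y)\le y\psi'(y)+My^2/2\le y\psi'(y)\exp(My/2).
\]
The weight of $j=1$ is at most $\lambda\exp(My)$. Thus, if $N\ge1$ is an integer and $\lambda\le\frac12\exp(-M^{N+1})$, then $\psi'\ge3/2$ on $[0,M^N]$.

Fix $0<\rho<1$ and let $y_l=-\log s_l$. Then $y_{l+1}=\psi(y_l)$, $y_0<1$ and $y_0\le(1-\rho)/\rho$. Let $l_0$ be the first index with $y_{l_0}\ge1$. Geometric growth gives $\sum_{l<l_0}y_l\le3$, so
\[
y_0\prod_{l<l_0}\psi'(y_l)=y_{l_0}\prod_{l<l_0}\frac{y_l\psi'(y_l)}{\psi(y_l)}\ge\exp(-3M/2).
\]
Since $y_{l_0+i}\le M^{i+1}$, the next $N$ factors are at least $3/2$. Hence $d_*\ge1+\exp(-3M/2)(3/2)^N$.
\end{proof}

\section{Convergence from Almost Every Input}\label{app:global}

We prove Theorem~\ref{thm:global}. The network depends only on the direction of its input, so we study $T_L=f_L/|f_L|$ and $\hat T=\hat f/|\hat f|$ on the unit sphere. If $\hat T^t(x/|x|)\to u_j$, then $\hat f^{\,t}(x)\to\hat f(u_j)=x_j$.

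When $\lambda>0$, \eqref{fL} and $\alpha_i\to a_iu_i$ give
\begin{equation}\label{F}
\lambda^{-L}f_L(u)\to F(u)=\sum\nolimits_ia_iG(u\cdot u_i)u_i
\end{equation}
in $C^1$, locally uniformly away from the $u_i$. At a fixed point $z$ of $T=F/|F|$, with $\rho_i=z\cdot u_i$,
\begin{equation}\label{DT}
DT(z)=\frac{\sum_ia_iG'(\rho_i)\,\Pi_zu_iu_i^T\Pi_z}{\sum_ia_i\rho_iG(\rho_i)} .
\end{equation}
The denominator equals $|F(z)|>0$.

\subsection{Above the Critical Dimension}

Suppose $r>d_*$, so that $\lambda>0$. By \eqref{dstar}, there is $\rho\in(0,1)$ with $(1-\rho^2)G'(\rho)<(r-1)\rho G(\rho)$. Fix a unit vector $z$. Let $\omega_1,\dots,\omega_r$ be the unit vertices of a centered regular simplex in an $(r-1)$-dimensional subspace of $z^\perp$. Then $\sum_i\omega_i=0$ and $\|\sum_i\omega_i\omega_i^T\|=r/(r-1)$.

For the examples $x_i=\rho z+\sqrt{1-\rho^2}\,\omega_i$ we get $T(z)=z$, and by \eqref{DT},
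\[
\|DT(z)\|=\frac{(1-\rho^2)G'(\rho)}{(r-1)\rho\,G(\rho)}<1 .
\]
So $T$ maps a small closed cap around $z$, containing no $u_i$, into its interior. This property survives uniformly small changes of $F$ on the cap. We may therefore add $n-r$ examples of small norm with directions outside the cap, and then perturb all $n$ examples within an open set. By \eqref{F} and Lemma~\ref{lem:wide}, the cap is w.h.p.\ invariant under $\hat T$ for each large $L$. This proves (b).

\subsection{Below the Critical Dimension}

Suppose $2\le r<d_*$. For almost every training set, the span $V$ of the examples has dimension $r$. Let $S$ be its unit sphere. By Lemma~\ref{lem:wide}, $\hat T$ takes values in $S$.

We first find caps around the $u_j$, independent of $L$, that lie in their basins. We then show that any trajectory avoiding these caps stays eventually near one of finitely many points, and that such trajectories form a null set. We always choose $L$ large first and let $k\to\infty$ afterwards.

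\medskip\noindent\textbf{Step 1: Basins of size independent of depth.}
We claim that there is $\eta>0$ such that, for all large $L$ and all $j$,
\begin{equation}\label{trap}
f_L(u)\ne0\quad\text{and}\quad|T_L(u)-u_j|\le\tfrac14|u-u_j|\qquad\text{when }|u-u_j|\le\eta .
\end{equation}
Take $\eta\le\delta/4$, with $\delta$ as in Theorem~\ref{thm:log}. Let $t=|u-u_j|\in(0,\eta]$, $g=g_L(u\cdot u_j)$ and $R(u)=\sum_{i\ne j}\alpha_ig_L(u\cdot u_i)$. Interpolation gives $\alpha_j=x_j-R(u_j)$, so
\[
f_L(u)=g\,x_j+\big(R(u)-R(u_j)\big)+(1-g)R(u_j).
\]
For $i\ne j$ we have $u\cdot u_i\le\rho_0=1-\delta^2/8$. With $\omega_L=g_L(\rho_0)+g_L'(\rho_0)$, it follows that
\[
\Big|\frac{f_L(u)}{g\,a_j}-u_j\Big|\le C\Theta t,\qquad\Theta=\frac{\omega_L}{g}\Big(1+\frac{1-g}{t}\Big).
\]
Normalizing a vector at most doubles its distance from a unit vector, so it suffices to make $\Theta$ uniformly small. Convexity gives $1-g\le m^Lt^2/4$, and hence $1-g\le\sqrt{1-g}\le m^{L/2}t$.

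If $\lambda=0$, then \eqref{gap} gives $\Theta\le Cm^{L/2}\exp(-c2^L)\to0$.

If $\lambda>0$, then $\omega_L\le C\lambda^L$. Where $g\ge1/2$, we get $\Theta\le C(\lambda\sqrt m)^L$. This tends to $0$ by Proposition~\ref{prop:dstar}, since $d_*>2$. Where $g<1/2$, convexity of $Q$ gives $\lambda^LG(u\cdot u_j)=Q(g)\le2Q(1/2)g$. By \eqref{growth},
\[
\Theta\le\frac C{t\,G(u\cdot u_j)}\le Ct^{d_*-2}\le C\eta^{d_*-2}.
\]
Choosing $\eta$ small proves \eqref{trap}.

At fixed $L$, the difference $\hat T-T_L$ vanishes at $u_j$ and tends to $0$ in $C^1$ on the cap. So w.h.p.\ $\hat T$ satisfies \eqref{trap} with $1/2$ in place of $1/4$, and the whole cap converges to $u_j$. It remains to consider trajectories that stay in the compact set
\[
Y=\{u\in S:\ |u-u_i|\ge\eta\text{ for all }i\}.
\]

\medskip\noindent\textbf{Step 2: The limiting dynamics.}
For almost every training set we construct a compact relation $\mathcal R\subset Y\times S$ and a continuous function $\Phi$ on $Y$ with three properties.
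\begin{enumerate}
\item[(i)] For large $L$, $f_L\ne0$ on $Y$, and the graph of $T_L|_Y$ lies within distance $o(1)$ of $\mathcal R$.
\item[(ii)] If $(u,u')\in\mathcal R$, $u'\in Y$ and $u'\ne u$, then $\Phi(u')>\Phi(u)$.
\item[(iii)] The set $\mathcal Z=\{z:(z,z)\in\mathcal R\}$ is finite.
\end{enumerate}

\emph{Suppose $\lambda>0$.} Fix distinct directions $u_i$ spanning $V$, and vary the norms $a=(a_i)$. We use parametric transversality \cite[Ch.~2]{GP}: if a smooth family of maps is jointly transverse to a submanifold, then so is almost every member.

On $S\setminus\{u_i\}$, the derivative of $\Pi_uF(u)$ in $a$ maps onto the tangent space of $S$. Indeed, $G(u\cdot u_i)>0$ unless $u_i=-u$, and in that case $\Pi_uu_i=0$. So for almost every $a$, the zeros of this tangent field are isolated. On $S\setminus\{\pm u_i\}$, the derivative of $F(u)$ in $a$ maps onto $V$. Since $\dim S<\dim V$, for almost every $a$ there are no zeros of $F$ on this set. At each remaining point $-u_i$, $F$ is a nonzero linear function of $a$, so it is also nonzero for almost every $a$.

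Let $\mathcal R$ be the graph of $T|_Y$. Then (i) follows from \eqref{F}, and (iii) from compactness of $Y$. Let $\Phi(u)=\sum_ia_i\Gamma(u\cdot u_i)$, where $\Gamma'=G$. As in the generalized power method \cite{JNRS}, convexity of $\Gamma$ gives, for $u'=T(u)$,
\[
\Phi(u')-\Phi(u)\ge F(u)\cdot(u'-u)=|F(u)|(1-u\cdot u').
\]
This is (ii).

\emph{Suppose $\lambda=0$.} Let $\Phi(u)=\max_iu\cdot u_i$, and let $I(u)$ be the set of maximizing indices. For almost every training set, any $r$ of the $u_i$ are linearly independent, and no $r+1$ lie on an affine hyperplane of $V$. Then the $u_i$ with $i\in I(u)$ are linearly independent for every $u\in S$.

Let $\mathcal R$ consist of the pairs $(u,u')\in Y\times S$ in which $u'$ is a nonnegative combination of these vectors. It is closed. For such a pair, $u'=\bar u/|\bar u|$ for a convex combination $\bar u$ of them, and
\[
\Phi(u')\ge u'\cdot\bar u=|\bar u|\ge u\cdot\bar u=\Phi(u).
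\]
The second inequality is strict unless $u=u'$, which proves (ii). A point $z\in\mathcal Z$ lies in the span of the $u_i$, $i\in I(z)$, and has equal inner products with them. So $I(z)$ determines $z$ up to sign, which proves (iii).

Define weights $w_i^L(u)=a_ig_L(u\cdot u_i)/\sum_la_lg_L(u\cdot u_l)$. Then $f_L(u)$ is a positive multiple of $\sum_iw_i^L(u)\alpha_i/a_i$. Consider any sequence with $L\to\infty$, $u^{(L)}\to u\in S\setminus\{u_i\}$ and $w^L(u^{(L)})\to w$. By \eqref{gap}, indices outside $I(u)$ contribute negligibly to both $f_L$ and $Df_L$. Thus $w$ is supported on $I(u)$, and $\bar u=\sum_iw_iu_i\ne0$. Using \eqref{chi} for the other indices, we get
\begin{equation}\label{limit}
T_L(u^{(L)})\to\frac{\bar u}{|\bar u|},\qquad p^{-L}DT_L(u^{(L)})\to\frac{\chi(\Phi(u))}{|\bar u|}\,\Pi_{\bar u}\sum_iw_iu_iu_i^T\,\Pi_u .
\end{equation}
Compactness now gives (i).

In both cases $f_L\ne0$ on all of $S$ for large $L$. By Lemma~\ref{lem:wide}, $\hat T\to T_L$ in $C^1(S)$ in probability.

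\medskip\noindent\textbf{Step 3: The remaining trajectories settle near $\mathcal Z$.}
The function $\Phi$ need not increase under $\hat T$, so we use a chain recurrence argument in the spirit of \cite{Con}. We claim that for every $\varrho>0$ and all large $L$, w.h.p.\ every $\hat T$-trajectory in $Y$ eventually stays within $\varrho$ of a single point of $\mathcal Z$. If $\mathcal Z$ is empty, this means that there is no such trajectory.

Shrink $\varrho$ so that the open balls $B(z,\varrho)$, $z\in\mathcal Z$, are disjoint. Work in $Y\times Y$, and put $D_\varrho=\bigcup_zB(z,\varrho)\times B(z,\varrho)$. By (ii) and compactness, there is $b>0$ such that $\Phi(u')-\Phi(u)>3b$ on $\mathcal R\setminus D_\varrho$. Shrink $b$ so that distinct values of $\Phi$ on $\mathcal Z$ differ by more than $3b$. Choose $\varrho'<\varrho$ so that $|\Phi-\Phi(z)|\le b$ on each $B(z,\varrho')$. The open set
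\[
\mathcal U=D_{\varrho'}\cup\{(u,u')\in D_\varrho:\Phi(u')>\Phi(u)\}\cup\{(u,u'):\Phi(u')>\Phi(u)+3b\}
\]
contains $\mathcal R\cap(Y\times Y)$. By (i) and compactness, for large $L$ it contains w.h.p.\ every pair $(u,\hat Tu)\in Y\times Y$.

Call a level \emph{regular} if its distance from $\Phi(\mathcal Z)$ exceeds $b$. A step in $\mathcal U$ never crosses a regular level of $\Phi$ downwards. So a trajectory crosses each regular level upwards at most once. Each step outside $D_\varrho$ crosses a set of regular levels of measure at least $b$. Since $\Phi$ is bounded, there are only finitely many such steps. All later steps lie in $D_\varrho$, and hence in a single ball.

\medskip\noindent\textbf{Step 4: Expansion near $\mathcal Z$.}
Fix $z\in\mathcal Z$, and use orthogonal projection onto $z^\perp\cap V$ as a chart of $S$ near $z$. We define a positive semidefinite matrix $A$ on this space.

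If $\lambda>0$, let $A=DT(z)$. By \eqref{dstar}, $(1-\rho^2)G'(\rho)\ge(d_*-1)\rho G(\rho)$ for $0<\rho<1$, and this is trivial for $\rho\le0$. So \eqref{DT} gives
\[
\operatorname{tr}A\ge d_*-1>r-1=\dim S .
\]
Hence $A$ has an eigenvalue greater than $1$.

If $\lambda=0$, let $w^*$ be the unique probability vector on $I(z)$ for which $\bar u=\sum_iw_i^*u_i$ is a positive multiple of $z$. Let $A$ be the limiting matrix in \eqref{limit} for $u=z$ and $w=w^*$. It is nonzero, because $z$ is not one of the $u_i$.

Let $\mu_1>0$ be the top eigenvalue of $A$, let $P$ project onto its eigenspace, and let $\mu_2=\|A(I-P)\|<\mu_1$. Define the cone $\mathcal C=\{h:|Ph|\ge|h-Ph|\}$. We claim that for every $\epsilon>0$ there is $\varrho>0$ such that, for all large $L$,
\begin{equation}\label{cone}
|T_Lu-T_Lu'-p^LAh|\le\epsilon p^L|h|
\end{equation}
whenever $u,u',T_Lu,T_Lu'\in B(z,2\varrho)$ and $h=u-u'\in\mathcal C$. Differences are taken in the chart. For $\lambda>0$ we have $p=1$, and the claim follows from convergence in $C^1$.

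For $\lambda=0$, suppose the claim fails along a sequence with $\varrho\to0$ and $L\to\infty$. By \eqref{limit} and uniqueness of $w^*$, both $w^L(u)$ and $w^L(u')$ tend to $w^*$. For $i,j$ in the support of $w^*$, the mean value theorem and \eqref{chi} give
\[
o(1)=\log\frac{w_i^L(u)}{w_j^L(u)}-\log\frac{w_i^L(u')}{w_j^L(u')}=p^L\big[\chi(\Phi(z))\,h\cdot(u_i-u_j)+o(|h|)\big].
\]
Since $h\perp\bar u$, the number $h^TAh$ is a fixed positive multiple of the variance of $h\cdot u_i$ under $w^*$. On $\mathcal C$ it is at least $\mu_1|h|^2/2$. So some such pair $i,j$ has $|h\cdot(u_i-u_j)|\ge c|h|$, and therefore $p^L|h|\to0$.

By \eqref{chi}, each $\log g_L(\,\cdot\,\cdot u_i)$ with $i\in I(z)$ then varies by $o(1)$ along the segment from $u'$ to $u$. The other weights are negligible by \eqref{gap}. Thus $w^L\to w^*$ uniformly on the segment, and \eqref{limit} gives $p^{-L}DT_L\to A$ uniformly there. Integrating yields \eqref{cone}, a contradiction.

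Choose $\epsilon$ with $\mu_1-4\epsilon>\mu_2+4\epsilon$, and with $\mu_1-4\epsilon>1$ if $p=1$. For large $L$ we then have $p^L(\mu_1-4\epsilon)>1$. Let $N_z$ be the closed set of points whose whole $\hat T$-trajectory lies in $\overline{B(z,\varrho)}$. W.h.p., \eqref{cone} holds for $\hat T$ with $2\epsilon$ in place of $\epsilon$, for all $u,u'\in N_z$ with $h=u-u'\in\mathcal C$. Since $|h|\le2|Ph|$, the difference $h'=\hat Tu-\hat Tu'$ satisfies
\[
|Ph'|\ge p^L(\mu_1-4\epsilon)|Ph|,\qquad|h'-Ph'|\le p^L(\mu_2+4\epsilon)|Ph| .
\]
The difference thus stays in $\mathcal C$ and grows geometrically, which forces $h=0$. So $N_z$ meets each line parallel to a top eigenvector of $A$ at most once. By Fubini's theorem, $N_z$ is null.

\medskip\noindent\textbf{Step 5: Preimages of null sets.}
Choose $\varrho$ to work in Step 4 for all $z\in\mathcal Z$, and apply Step 3 with this $\varrho$. Every point of $S$ whose trajectory does not converge to some $u_j$ lies in
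\begin{equation}\label{bad}
\bigcup_{t\ge0}\ \bigcup_{z\in\mathcal Z}\hat T^{-t}(N_z).
\end{equation}
The analytic map $\hat f$ is nonzero almost everywhere, so we are done if $\mathcal Z$ is empty. Otherwise we first find a point of $S$ where $DT_L$ is invertible for all large $L$.

If $\lambda>0$, take any $z\in\mathcal Z$. The matrix \eqref{DT} is positive definite on $z^\perp\cap V$, since $G'>0$ and the $u_i$ span $V$.

If $\lambda=0$, take $u\in S$ with $|I(u)|=r$. For $n=r$, use a unit normal of the affine hull of the $u_i$. For $n>r$, use the outer unit normal of a facet of their convex hull. Along the constant sequence $u^{(L)}=u$, the limiting weights in \eqref{limit} are proportional to $a_i$ on $I(u)$. Suppose a tangent vector $h$ lies in the kernel of the limiting matrix. Then $\sum_iw_i(h\cdot u_i)u_i$ is a multiple of $\sum_iw_iu_i$. The $u_i$ with $i\in I(u)$ form a basis of $V$, so the numbers $h\cdot u_i$, $i\in I(u)$, are equal. Hence $h$ is a multiple of $u$, and $h=0$.

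In both cases $D\hat T$ is w.h.p.\ invertible at the same point. Now $\hat f$ is analytic, and $S$ and $\R^d\setminus\{0\}$ are connected. So $\hat T:S\to S$ is a local diffeomorphism outside a closed null set. Likewise, the matrix $[\hat f(x),D\hat f(x)]$ has rank $r$ outside a closed null set, and there $x\mapsto\hat f(x)/|\hat f(x)|$ is a submersion into $S$. Both maps therefore pull null sets back to null sets. The set \eqref{bad} is null, and so is the set of inputs sent into it by the first application of the network. This proves (a).\qed

\end{document}
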